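# The number of $C_p$ statistics needed for weak and strong consistency in high-dimensional multivariate linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kick-one-out (KOO) methods select among $k$ predictors from $k$ values of a criterion instead of $2^k-1$. We determine how far this number can be reduced for $C_p$. The numbers of responses and predictors are proportional to the sample size $n$, the true model has bounded size, and each true predictor has noncentrality at least $\kappa_n$. Consistency is required for all full-rank designs.

For normal errors, with $\kappa_n\to0$ and $n\kappa_n^2/\log^3n\to\infty$, we obtain sharp thresholds in terms of an explicit constant multiple $t_n$ of $\kappa_n^{-2}$. If the models are chosen in advance, the threshold is $t_n\log k$ for weak consistency and $(3+2\sqrt2)t_n\log k$ for strong consistency. If they are chosen sequentially, the threshold for strong consistency is $t_n\log k$, while any diverging multiple of $t_n$, plus $O(\log k)$, suffices for weak consistency. The lower bounds hold for exact values of $C_p$. For a fixed signal $\kappa$ and errors with four moments, we show that $O((1+\kappa^{-2})\log k)$ values of the AIC, BIC or $C_p$ suffice for strong consistency.

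## 1. Introduction

Consider the multivariate linear regression model
$$Y=X\Theta+E\Sigma^{1/2},$$
where $Y$ is $n\times p$, the design $X=(x_1,\dots,x_k)$ is $n\times k$, $\Theta=(\theta_1,\dots,\theta_k)'$, and $\Sigma$ is an unknown positive definite matrix. The aim is to identify the true model $\mathbf j_*=\{j:\theta_j\ne0\}$ within $\omega=\{1,\dots,k\}$. For $\mathbf j\subset\omega$, let $Q_{\mathbf j}$ be the projection onto the orthogonal complement of $\{x_j:j\in\mathbf j\}$, and put $n\widehat\Sigma_{\mathbf j}=Y'Q_{\mathbf j}Y$. Up to terms free of $\mathbf j$, the AIC, BIC and $C_p$ are
$$A_{\mathbf j}=n\log|\widehat\Sigma_{\mathbf j}|+2p|\mathbf j|,\qquad B_{\mathbf j}=n\log|\widehat\Sigma_{\mathbf j}|+p|\mathbf j|\log n,$$
$$C_{\mathbf j}=(n-k)\operatorname{tr}(\widehat\Sigma_\omega^{-1}\widehat\Sigma_{\mathbf j})+2p|\mathbf j|.$$

Exhaustive minimization involves $2^k-1$ statistics. The KOO methods of Zhao, Krishnaiah and Bai (1986) and Nishii, Bai and Krishnaiah (1988) use only $k$, by comparing each model $\omega\setminus j$ with $\omega$. Bai, Fujikoshi and Hu (2018) studied them when $p/n\to c$ and $k/n\to\alpha$. Their general KOO methods are strongly consistent for any design, provided the noncentralities of the true predictors stay away from zero. Later versions (Oda and Yanagihara, 2020; Bai, Choi, Fujikoshi and Hu, 2023) also use $k$ statistics.

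We ask how many statistics are necessary, and whether strong consistency needs more than weak consistency. Let $\kappa_n$ be a lower bound for the noncentralities, and put
$$t_n=\frac{4\alpha c(1-\alpha)}{(1-\alpha-c)\,\kappa_n^2}.$$
This paper makes three contributions.

- First, we find the number of $C_p$ values needed for error probability $n^{-\beta}$, for every $\beta>0$. This assumes normal errors, a true model of bounded size, and $\log^3n/n\ll\kappa_n^2\ll1$. Under the same assumptions, consistency has the following requirements.

| | weak consistency | strong consistency |
|---|---|---|
| models chosen in advance | $t_n\log k$ | $(3+2\sqrt2)\,t_n\log k$ |
| models chosen sequentially | a diverging multiple of $t_n$, up to an additive $O(\log k)$ | $t_n\log k$ |

- Second, the lower bounds extend to the weakest signals at which KOO works. Near that boundary, a $C_p$ rule that chooses its models in advance needs almost $k$ statistics.
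- Third, for fixed signals and errors with four moments, we reduce the $k$ statistics of the general KOO methods to $O(\log k)$, for all three criteria.

Our rules remove random groups of predictors, as in group testing (Dorfman, 1943). Zhou et al. (2014) applied that idea to feature selection under a separability condition on the score, and Meinshausen (2008) tested groups of predictors along a tree. Explicit bounds for noisy group testing, such as those of Chan et al. (2014) and Hintze et al. (2025), assume fresh noise in each test. Here all statistics come from one data set, and their dependence is governed by an arbitrary design.

The closest model is sparse recovery with noise added before measurement (Arias-Castro and Eldar, 2011; Price and Woodruff, 2011). After reducing to that model, our lower bound uses a divergence argument in the style of Arias-Castro, Candès and Davenport (2013). Discarding candidates in stages follows Haupt, Castro and Nowak (2011), and taking medians over random groups follows Charikar, Chen and Farach-Colton (2002). Our main work is to carry out the reduction for exact $C_p$ values, to pass to almost sure convergence, and to attain the resulting constants for every design.

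Section 2 gives the notation and assumptions, and Section 3 states the results. The theorems are proved in Section 4 and the lemmas in Section 5. Section 6 discusses what remains open.

## 2. Notation and assumptions

The noncentrality of predictor $j$ is
$$\kappa_{nj}=n^{-1}x_j'Q_{\omega\setminus j}x_j\;\theta_j'\Sigma^{-1}\theta_j .$$
Fix an integer $s\ge1$. We use the following assumptions.

- **(A1)** $X$ has rank $k$, $0\le|\mathbf j_*|\le s$, and $\kappa_{nj}\ge\kappa_n$ for all $j\in\mathbf j_*$.
- **(A2)** $p/n\to c\in(0,1)$ and $k/n\to\alpha\in(0,1-c)$.
- **(A3)** $E$ is the upper left corner of an infinite array of i.i.d. variables with mean 0, variance 1 and fourth moment $\nu<\infty$.
- **(A3′)** (A3) holds and the variables are normal.
- **(A4)** $\kappa_n$ is bounded and $\liminf n\kappa_n^2/\log n>0$.
- **(A4′)** $\kappa_n\to0$ and $n\kappa_n^2/\log^3n\to\infty$.

All of $X,\Theta,\Sigma$ and $\mathbf j_*$ may change with $n$. If $\mathbf j_*$ were a fixed set, it would be enough to inspect a slowly growing initial segment of $\omega$.

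A *pool* is a set $S\subset\omega$ of predictors to be removed. It is *clean* if $S\cap\mathbf j_*=\emptyset$ and *active* otherwise. Put $\Pi_S=Q_{\omega\setminus S}-Q_\omega$, $W=Y'Q_\omega Y$, $G=W^{-1}$, and
$$H_S=\operatorname{tr}(GY'\Pi_SY),\qquad F_S=\log|W+Y'\Pi_SY|-\log|W| .$$
Then $C_{\omega\setminus S}-C_\omega=(n-k)H_S-2p|S|$. The corresponding differences of the AIC and BIC are known affine functions of $F_S$. Both statistics are invariant under invertible linear transformations of the responses, so we take $\Sigma=I$. For every design,
$$\Pi_{S\cup j}-\Pi_S\ \text{ is a projection of rank one when } j\notin S. \tag{2.1}$$

A *rule with $T$ statistics* observes the exact values $H_{S_1},\dots,H_{S_T}$ and returns a set $\hat{\mathbf j}$. It may use $n,p,k,s,\kappa_n$, $X'X$, and a randomization that is independent of the data and across $n$. A *sequential* rule may choose each pool from the earlier values. A *one-round* rule chooses all pools in advance.

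The risk $R_n$ is the supremum of $P(\hat{\mathbf j}\ne\mathbf j_*)$ over (A1). A rule is *weakly consistent* if $R_n\to0$. It is *strongly consistent* if, for every parameter sequence satisfying (A1), almost surely $\hat{\mathbf j}=\mathbf j_*$ for all large $n$. A summable risk implies strong consistency.

Write $\delta_n=\kappa_n/(1-\alpha-c)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $C$ is a constant that may change between occurrences. *With high probability* (w.h.p.) means with probability $1-O(n^{-K})$ for each fixed $K$, uniformly over (A1), where constants may depend on $K$.

## 3. Main results

### 3.1. Lower bounds

**Theorem 3.1.** *Suppose (A1), (A2), (A3′) and (A4) hold, and let $\beta\ge0$. Consider rules with $T_n$ statistics.*

1. *If $R_n\to0$, then $T_n/t_n\to\infty$. If also $R_n=O(n^{-\beta})$, then $\liminf T_n/(t_n\log k)\ge\beta$.*
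2. *If the rules have one round, $R_n\to0$ and $R_n=O(n^{-\beta})$, then*
$$\liminf\frac{T_n}{t_n\log k}\ge\big(\sqrt\beta+\sqrt{1+\beta}\big)^2 .$$
3. *If the rules are strongly consistent, then $\limsup T_n/(t_n\log k)\ge1$. For one-round rules, this upper limit is at least $3+2\sqrt2$.*

The proof, in Section 4.2, uses only orthogonal designs. Part 3 needs its own argument, because data sets of different sizes share their errors.

### 3.2. Rules that attain the bounds

**Theorem 3.2.** *Suppose (A1), (A2), (A3′) and (A4′) hold, and let $\beta\ge0$.*

1. *If $\gamma>(\sqrt\beta+\sqrt{1+\beta})^2$, there is a one-round rule with at most $\gamma t_n\log k$ statistics and $R_n=O(n^{-\beta'})$ for some $\beta'>\beta$.*
2. *If $\gamma>\beta$, there is a sequential rule with the same two properties.*
3. *If $w_n\to\infty$, there is a weakly consistent sequential rule with at most $w_nt_n+2s\lceil\log_2k\rceil$ statistics.*

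None of these rules uses the design. The cases $\beta=0$ and $\beta=1$, together with Theorem 3.1, give the table in Section 1.

**Corollary 3.3.** *Suppose (A1), (A2) and (A3′) hold, and for a constant $\Lambda$ let*
$$\kappa_n^2=\Lambda\,\frac{4c(1-\alpha)}{1-\alpha-c}\,\frac{\log k}{n}.$$

1. *If $\Lambda>1$, the KOO method based on $H_{\{j\}}$, with a suitable threshold, is weakly consistent. Every weakly consistent one-round rule has $\liminf T_n/k\ge1/\Lambda$.*
2. *If $\Lambda>3+2\sqrt2$, a suitable threshold makes it strongly consistent. Every strongly consistent one-round rule has $\limsup T_n/k\ge(3+2\sqrt2)/\Lambda$.*

In both cases, the fraction of KOO's statistics that can be saved tends to zero as $\Lambda$ approaches its boundary.

### 3.3. Fixed signals and non-normal errors

**Theorem 3.4.** *Suppose (A1) through (A3) hold with $\kappa_n=\kappa>0$ fixed. There is a strongly consistent one-round rule with at most $C(s+\kappa^{-2})\log k$ statistics, where $C$ depends only on $\alpha,c,\nu$. The same holds if the rule observes $F_S$ instead of $H_S$.*

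**Remark 3.5.** This is the setting of the general KOO theorem of Bai, Fujikoshi and Hu (2018), whose threshold also uses a lower bound on the signal. For one-round $C_p$ rules and $\kappa^2\le1/s$, Theorem 3.1 shows that the order $\kappa^{-2}\log k$ is optimal, even for normal errors.

## 4. Proofs of the main results

### 4.1. Preliminaries

The following four lemmas are proved in Section 5. The first says that, for any design, the projections of random pools are nearly orthogonal once their common mean is removed.

**Lemma 4.1.** *Let $S$ be a uniform random pool of size $m$. If exchanging one element of $S$ changes $f(S)$ by at most $h$, then*
$$P(|f(S)-\mathbb Ef(S)|\ge x)\le2\exp\{-x^2/(2mh^2)\}. \tag{4.1}$$
*Let $m\le k/2$ and $Z_S=\Pi_S-\mathbb E\Pi_S$. Then w.h.p. $\|Z_S\|_F^2\le m+C\sqrt{m\log n}$. For an independent copy $S'$, w.h.p.*
$$|\operatorname{tr}(Z_SZ_{S'})|\le C\sqrt{m\log n}.$$
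*For a uniform pair of disjoint pools, the last bound holds with $Cm^2/k$ added.*

For a symmetric $n\times n$ matrix $D$, write $\Xi(D)=\operatorname{tr}(GE'DE)-\operatorname{tr}D\operatorname{tr}G$.

**Lemma 4.2.** *Suppose (A1), (A2), (A3′) and (A4) hold.*

*(i) W.h.p. $W$ is regular, in the following sense: the eigenvalues of $nG$ lie in $[1/C,C]$, and*
$$\frac{\delta_n^2}{4\operatorname{tr}G^2}=(1+o(1))\frac{k}{t_n},\qquad \frac{n\,\theta_j'G\theta_j}{\|\theta_j\|^2}=\frac{1+o(1)}{1-\alpha-c}\quad(j\in\mathbf j_*).$$
*There is a number $a_n$, depending only on $n,p,k$, such that $|\operatorname{tr}G-a_n|$ is $O_P(1/n)$ and is w.h.p. at most $C\sqrt{\log n}/n$.*

*(ii) Let $\kappa_n\to0$ and fix $x>0$. Let $D$ be nonrandom with range in the column space of $X$, $\|D\|\le1$ and $\|D\|_F^2\le v$, where $v\ge1$. Given a regular $W$,*
$$P(\pm\Xi(D)\ge x\delta_n)\le\exp\{-(1-o(1))x^2k/(vt_n)\}.$$

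*(iii) The quantity $H_S-|S|\operatorname{tr}G-\Xi(\Pi_S)$ is zero for a clean pool. For a given active pool it is w.h.p. at least $(1-o(1))\delta_n$.*

The next lemma extracts an independent normal summand from a quadratic form. Its error is in total variation, which is what allows exact observations.

**Lemma 4.3.** *Let $\xi=\sum_{i\le p}w_i(g_i+\mu_i)^2$, with $g_i$ independent standard normal, $1/C_0\le w_i\le C_0$ and $\sum\mu_i^2\le C_0p$. Fix $K>0$ and $\varepsilon\in(0,1)$. Let $\sigma^2=\operatorname{Var}\xi$ and $0<\tau^2\le(1-\varepsilon)\sigma^2$. Then $\xi$ is within total variation distance $O(p^{-K})$ of $\tau z+\zeta$, where $z$ is standard normal, $\zeta$ is independent of $z$, and*
$$|\zeta-\mathbb E\xi|\le\{2(K+1)(\sigma^2-\tau^2)\log p\}^{1/2}.$$

Below, $\mathbb E_S$ denotes the average over $S$ alone.

**Lemma 4.4.** *Suppose (A2) and (A3) hold and $X$ has rank $k$. Let $S$ be a uniform pool of size $m$, where $m/k\to\rho\in(0,1)$. Let $V_S$ be $H_S$ or $F_S$, computed with $E$ in place of $Y$. There are $b_n$, depending on $E$ but not on $S$, such that almost surely*
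$$\limsup\mathbb E_S|V_S-b_n|\le C\sqrt\rho ,$$
*where $C$ depends only on $\alpha,c,\nu$.*

### 4.2. Proof of Theorem 3.1

*Step 1: reduction to a normal model.* Let $X'X=I_k$, and fix $\theta$ with $\|\theta\|^2=n\kappa_n$. Under $P_0$ let $\Theta=0$. Under $P_j$ let $\theta_j=\theta$ and let the other rows vanish. Put
$$\bar R_n=P_0(\hat{\mathbf j}\neq\emptyset)+\frac1k\sum_{j=1}^kP_j(\hat{\mathbf j}\ne\{j\})\le2R_n .$$
We prove parts 1 and 2 with $\bar R_n$ in place of $R_n$. The argument is valid along any subsequence.

Fix a regular $W$ and a value of the rule's randomization for which the conditional version of $\bar R_n$ is at most $2\bar R_n$. Since the design is orthogonal,
$$H_S=\sum_{i\in S}\xi_i,\qquad \xi_i=x_i'YGY'x_i,$$
and the $\xi_i$ are independent given $W$. For a spurious predictor, $\xi_i$ has mean $\operatorname{tr}G$ and variance $2\operatorname{tr}G^2$. For the true predictor, the mean is larger by $\theta'G\theta=(1+o(1))\delta_n$, and the variance is larger by $4\theta'G^2\theta\le C\kappa_n/n$.

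Fix $\varepsilon\in(0,1/4)$ and put $\tau^2=2(1-\varepsilon)\operatorname{tr}G^2$. Apply Lemma 4.3 to each $n\xi_i$, with $K=\beta+3$. This replaces $\xi_i$ by $\tau z_i+\zeta_i$ for spurious $i$, and by $\tau z_i+\zeta'$ for true $i$. Here $\zeta_1,\dots,\zeta_k,\zeta'$ are independent and have the same joint law under all hypotheses. In the new model, the averaged risk is at most
$$r_n=2\bar R_n+O(n^{-\beta-2}).$$
By (A4), for large $n$,
$$|\zeta'-\zeta_j|\le\theta'G\theta+C\sqrt{(\varepsilon+\kappa_n)\log n/n}\le(1+C\sqrt\varepsilon)\delta_n ,$$
with $C$ independent of $\varepsilon$.

Reveal all the $\zeta$'s to the rule. Its observations are then equivalent to sums, over its pools, of the coordinates of a normal vector $z$ with covariance $I_k$. The mean of $z$ is zero under $P_0$. Under $P_j$, only coordinate $j$ can have a nonzero mean, namely $\lambda_j=(\zeta'-\zeta_j)/\tau$. By regularity,
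$$\lambda_j^2\le\lambda^2:=2(1+C\sqrt\varepsilon)k/t_n. \tag{4.2}$$

*Step 2: sequential rules.* Apply Gram–Schmidt to the indicator vectors of the successive pools, obtaining $v_1,\dots,v_{T_n}$. Set $v_i=0$ when a new indicator lies in the span of the earlier ones. Each $v_i$ is determined by the past. If $v_i\ne0$, the new observation is equivalent to $v_i'z$. Its conditional law is $N(0,1)$ under $P_0$ and $N(\lambda_jv_{ij},1)$ under $P_j$.

Let $\bar P=k^{-1}\sum_jP_j$. For the laws of the observations, convexity and the chain rule give
$$\mathrm{KL}(P_0\|\bar P)\le\frac1k\sum_j\frac{\lambda^2}2\,\mathbb E_0\sum_iv_{ij}^2\le\frac{\lambda^2T_n}{2k}.$$
The event $\hat{\mathbf j}=\emptyset$ has probability at least $1-r_n$ under $P_0$ and at most $r_n$ under $\bar P$. Hence
$$(1-r_n)\log(1/r_n)-\log2\le(1+C\sqrt\varepsilon)T_n/t_n .$$
Since $\varepsilon$ is arbitrary, part 1 follows.

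*Step 3: one-round rules.* Now the numbers $h_j=\sum_iv_{ij}^2$ are nonrandom, and $\sum_jh_j\le T_n$. At least a fraction $4\varepsilon/5$ of the indices therefore satisfy $h_j\le(1+\varepsilon)T_n/k$. By Markov's inequality, each of the bounds
$$P_0(\hat{\mathbf j}=\{j\})\le\frac{3r_n}{\varepsilon k},\qquad P_j(\hat{\mathbf j}\ne\{j\})\le\frac{3r_n}{\varepsilon}$$
fails for at most a fraction $\varepsilon/3$. So some $j$ satisfies all three inequalities.

Given the $\zeta$'s, the laws $P_0$ and $P_j$ differ by a normal shift of length at most $\lambda\sqrt{h_j}$. Let $\Phi$ be the standard normal distribution function. The Neyman–Pearson lemma gives
$$P_j(\mathcal B)\le\Phi\big(\Phi^{-1}(P_0(\mathcal B))+\lambda\sqrt{h_j}\big)$$
for every observable event $\mathcal B$. The right side is concave in $P_0(\mathcal B)$, so the inequality also holds after averaging over the $\zeta$'s. Taking $\mathcal B=\{\hat{\mathbf j}=\{j\}\}$ yields
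$$\lambda\sqrt{\frac{(1+\varepsilon)T_n}{k}}\ge-\Phi^{-1}\Big(\frac{3r_n}{\varepsilon k}\Big)-\Phi^{-1}\Big(\frac{3r_n}\varepsilon\Big)\ge\big(\sqrt{1+\beta}+\sqrt\beta-o(1)\big)\sqrt{2\log k}.$$
With (4.2), this proves part 2.

*Step 4: strong consistency.* Draw the parameters at random, independently across $n$ and independently of the error array, as follows.

- Let $X=O'(I_k,0)'$, where $O$ is a Haar orthogonal matrix.
- With probability $1/2$, let $\Theta=0$.
- Otherwise choose $j$ uniformly. Give $\theta_j$ a fixed direction $v$ and squared length $n\kappa_nu$, where $\log u$ is uniform on $[0,3\varepsilon]$. The other rows vanish.

By Fubini's theorem, a strongly consistent rule makes finitely many errors almost surely. Given the array, its errors at different $n$ are independent. Their conditional probabilities $\pi_n$ are therefore almost surely summable, by the second Borel–Cantelli lemma.

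The statistics are unchanged if $(X,Y)$ is replaced by $(OX,\,OY(E'E)^{-1/2})$. The matrix $OE(E'E)^{-1/2}$ is uniform on the Stiefel manifold and independent of $E$, and its law is invariant under right rotations. The rule sees $X$ only through $X'X=I_k$. Consequently, its conditional error probability does not depend on $E$ when $\Theta=0$. Under the $j$th alternative, it depends on $(E,u)$ only through
$$w=n\kappa_nu/\chi,\qquad \chi=1/\{v'(E'E)^{-1}v\}\sim\chi^2_{n-p+1}.$$

Let $I_n=\log\{n\kappa_n/(n-p)\}+[\varepsilon/2,5\varepsilon/2]$. Almost surely $\chi/(n-p)\to1$. So for large $n$, the conditional density of $\log w$ given $E$ equals $1/(3\varepsilon)$ on $I_n$.

For comparison, let $\log u$ be uniform on $[\varepsilon,2\varepsilon]$. Then the unconditional density of $\log w$ is at most $1/\varepsilon$, and $\log w\in I_n$ w.h.p. Writing $\bar R_n(u)$ for the averaged risk at signal $u\kappa_n$, we obtain
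$$\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\bar R_n(e^y)\,dy\le6\pi_n+O(n^{-2}).$$
Thus there are nonrandom $u_n\in[1,e^{2\varepsilon}]$ with $\sum_n\bar R_n(u_n)<\infty$. In particular, $\bar R_n(u_n)\le1/n$ infinitely often. Apply Steps 1–3 along that subsequence, with $\beta=1$ and $t_n/u_n^2$ in place of $t_n$. Letting $\varepsilon\downarrow0$ proves part 3. ∎

### 4.3. Proof of Theorem 3.2

Every pool that a rule might use is drawn from a family of $O(k)$ pools, generated independently of the data. We may therefore assume that Lemma 4.2(iii) holds for all of them and that $W$ is regular. A sequential rule stops if it exhausts its budget.

For pools of a common size $m$, put $b=m\operatorname{tr}G+\Xi(\mathbb E\Pi_S)$. Then
$$H_S-b=\Xi(Z_S)\quad(S\text{ clean}),\qquad H_S-b\ge\Xi(Z_S)+(1-o(1))\delta_n\quad(S\text{ active}). \tag{4.3}$$
For a list $U$ of such pools, let $Z_U$ be the average of their matrices $Z_S$.

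*Part 1.* Choose $\gamma_0$ strictly between $(\sqrt\beta+\sqrt{1+\beta})^2$ and $\gamma$. There are $\eta>0$ and $x\in(\eta,1-2\eta)$ with
$$(1-\eta)\gamma_0(x-\eta)^2>1+\beta,\qquad(1-\eta)\gamma_0(1-x-2\eta)^2>\beta. \tag{4.4}$$
Fix $L>3(\beta+3)/\eta^2$ and set
$$m=\Big\lceil\frac{Lk}{\gamma_0t_n}\Big\rceil,\qquad\rho=\frac mk,\qquad r=\Big\lceil\frac{\log k}{\sqrt{\log(1/\rho)}}\Big\rceil .$$
By (A4′), we have $\rho\to0$, $m/\log^3n\to\infty$ and $r=o(\log k)$.

Draw $\lfloor\gamma_0t_n\log k\rfloor$ main pools and $\lceil L^2\log k\rceil$ reference pools, all independent and uniform of size $m$. Their total number is eventually below $\gamma t_n\log k$. Let list $j$ consist of the main pools containing $j$, and let list 0 consist of the reference pools. Let $M_j$ be the mean of $H_S$ over list $j$ after deleting the $r$ largest values. The rule is
$$\hat{\mathbf j}=\{j:M_j-M_0>x\delta_n\}.$$

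Outside an event of probability $O(k^{-\beta-1})$, the pools have the following three properties.

(a) Each list $j\ge1$ has length $(1\pm\eta+o(1))L\log k$. This is Chernoff's bound.

(b) List 0 and each list of a spurious predictor contain at most $r$ active pools. Indeed, each count is binomial with mean $O(\rho\log k)$. It reaches $r$ with probability at most $(C\rho\log k/r)^r$, which is smaller than any power of $1/k$.

(c) If $U$ is obtained from a list by deleting any $r$ pools, then
$$\|Z_U\|_F^2\le m/|U|+C\sqrt{m\log n}=(1+o(1))m/|U| .$$
This follows from Lemma 4.1, since $|U|=O(\log n)$.

Condition on such pools. Each list gives only $k^{o(1)}$ sublists $U$ of the kind in (c). For fixed $y>0$, Lemma 4.2(ii) and a union bound yield
$$P\Big(\max_U|\Xi(Z_U)|\ge y\delta_n\Big)\le\begin{cases}k^{-(1-\eta)\gamma_0y^2+o(1)}&\text{for list }j\ge1,\\ k^{-L\gamma_0y^2+o(1)}&\text{for list }0.\end{cases} \tag{4.5}$$

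The trimmed mean $M_j$ is the minimum over $U$ of the mean of $H_S$ on $U$. Hence (4.3) and (b) give $|M_j-b|\le\max_U|\Xi(Z_U)|$ for $j=0$ and for spurious $j$. For true $j$, every pool in the list is active, so
$$M_j-b\ge(1-o(1))\delta_n-\max_U|\Xi(Z_U)| .$$
Use (4.5) with $y=\eta$ for list 0, $y=x-\eta$ for spurious $j$, and $y=1-x-2\eta$ for true $j$. Outside these events the rule is correct. By (4.4), their total probability is $O(k^{-\beta'})$ for some $\beta'>\beta$.

*Part 2.* Call a pool *positive* if $H_S-|S|a_n>\delta_n/2$. To *search* a pool, evaluate it. If it is positive and a singleton, select it. If it is positive and larger, search its two halves, using a bisection fixed in advance.

Choose $\gamma_0\in(\beta,\gamma)$ and $\eta\in(0,1/2)$ with $\gamma_0(1-2\eta)^2>\beta$. Put $h=\lceil9(\beta+3)/\gamma_0\rceil$, and choose $\varepsilon\in(0,1)$ with $(1+h\varepsilon)\gamma_0<\gamma$. Let $m=\lceil k/(\gamma_0t_n\log k)\rceil$. The rule is as follows.

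1. Partition $\omega$ at random into $J=\lfloor k/m\rfloor$ blocks of size $m$ and a remainder. Evaluate the $J$ blocks.
2. Keep the $\lceil\varepsilon J\rceil+s$ blocks with the largest values, together with the remainder.
3. Split each kept set into $h$ nearly equal parts, fixed in advance, and search each part.

By (A4′), $\log n\ll m\ll k$. Lemma 4.1 shows that w.h.p., for fixed $L$, every list $U$ of $L$ distinct blocks has $\|Z_U\|_F^2\le(1+o(1))m/L$. For such a partition, Lemma 4.2(ii) gives
$$P(\pm\Xi(Z_U)\ge y\delta_n)\le k^{-L\gamma_0y^2+o(1)}. \tag{4.6}$$
Take $L=1$. By (4.3), all active blocks have $H_S-b>\eta\delta_n$, except with probability $k^{-\gamma_0(1-2\eta)^2+o(1)}$.

If at least $\varepsilon J$ blocks have $\Xi(Z_S)\ge\eta\delta_n$, then at least a fraction $(\varepsilon/2)^L$ of the lists of length $L$ have $\Xi(Z_U)\ge\eta\delta_n$. By Markov's inequality and (4.6), this has probability $O(k^{-\beta-1})$ when $L$ is a large constant. Outside the two exceptional events, step 2 keeps every active block.

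The pools that could be searched in step 3 number at most $2k$, and each has size at most $\lceil m/h\rceil$. For all of them, $|S|\,|\operatorname{tr}G-a_n|=o(\delta_n)$ w.h.p. By Lemma 4.2(ii), all satisfy $|\Xi(\Pi_S)|<\delta_n/3$, except with probability
$$k^{1-h\gamma_0/9+o(1)}=O(k^{-\beta-1}).$$
The positive pools are then exactly the active ones. The rule returns $\mathbf j_*$, and its number of evaluations is at most
$$J+h(\lceil\varepsilon J\rceil+s+1)+2s\lceil\log_2k\rceil\le\gamma t_n\log k$$
for large $n$.

*Part 3.* We may assume $w_n\le\log n$. Bisect $\omega$ repeatedly, so that pools at level $\ell\le\lceil\log_2k\rceil$ have size at most $2^{1-\ell}k$. Search all pools at the level $\ell_0$ defined by $w_nt_n/4<2^{\ell_0}\le w_nt_n/2$.

At levels $\ell\ge\ell_0$, the error $|S|\,|\operatorname{tr}G-a_n|$ is uniformly $o_P(\delta_n)$. With probability tending to one, a pool can therefore be misclassified only if $|\Xi(\Pi_S)|\ge\delta_n/3$. At level $\ell$ this has probability at most $2\exp\{-2^\ell/(20t_n)\}$.

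Each level has at most $s$ active pools, so the sum of these bounds over active pools is $o(1)$. The sum over all pools is
$$\sum_{\ell\ge\ell_0}2^{\ell+1}\exp\{-2^\ell/(20t_n)\}=o(t_n).$$
The sum over singletons is $o(1)$, because $k/t_n\gg\log k$. So, with probability tending to one, the search returns $\mathbf j_*$ and meets at most $t_n$ positive clean pools. It then uses at most $w_nt_n/2+2s\lceil\log_2k\rceil+2t_n$ statistics. ∎

### 4.4. Proof of Corollary 3.3

Here $t_n\log k\sim k/\Lambda$, so the lower bounds follow from Theorem 3.1. Select $j$ when $H_{\{j\}}>a_n+x\delta_n$, where $0<x<1$. By Lemma 4.2 with $v=1$,
$$R_n\le k^{1-\Lambda x^2+o(1)}+k^{-\Lambda(1-x)^2+o(1)}+O(n^{-2}).$$
If $\Lambda>1$, some $x$ makes this tend to zero. If $\sqrt\Lambda>1+\sqrt2$, some $x$ makes it summable. ∎

### 4.5. Proof of Theorem 3.4

We use Theorem 2.1 of Bai, Choi, Fujikoshi and Hu (2023). Under (A2) and (A3), for any sequence of full-rank designs and coefficients, it states that uniformly in $j$,
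$$H_{\{j\}}=\Big(1+\frac np\kappa_{nj}\Big)\Big(\frac{p}{n-k-p}+o_{a.s.}(1)\Big). \tag{4.7}$$

Let $V_S$ be $H_S$ or $F_S$. Put $g=\log(1+\kappa)$, $\rho=\min(1/s,g^2)/C_1$ with $C_1$ large, and $m=\lceil\rho k\rceil$. Draw $T=\lceil15\rho^{-1}\log k\rceil$ independent uniform pools of size $m$. Let $M_0$ be the median of their values, and let $M_j$ be the median over the pools containing $j$. Select $j$ when $M_j>M_0+g/2$. This number of pools obeys the stated bound.

Let $S$ be a clean pool of size $m-1$, and let $j\notin S$. The increments of $V$ can be expressed through KOO statistics of two other designs.

- For the design $X_{\omega\setminus S}$, the quantity $\log(1+H_{\{j\}})$ equals $F_{S\cup j}-F_S$.
- For $X_{\omega\setminus S}$ augmented by a basis of the range of $\Pi_S$, the statistic $H_{\{j\}}$ equals $H_{S\cup j}-H_S$.

In both designs the true predictors have noncentrality at least $\kappa$. By (4.7), there is a constant $d$ such that, along any fixed sequence of clean pools, almost surely for large $n$ and all $j\notin S$,
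$$|V_{S\cup j}-V_S-d|\le g/10\quad(j\notin\mathbf j_*),\qquad V_{S\cup j}-V_S-d\ge9g/10\quad(j\in\mathbf j_*). \tag{4.8}$$
Apply this to a sequence of uniform random clean pools, independent of the array. Fubini's theorem and bounded convergence show that, almost surely, the proportion of clean pools violating (4.8) tends to zero.

Call $S$ *good* if it is clean, satisfies (4.8), and has $|V_S-b_n|\le g/10$. By Lemma 4.4, the proportion of good pools is almost surely at least
$$1-s\rho-10C\sqrt\rho/g-o(1),$$
which eventually exceeds $0.9$ when $C_1$ is large. Condition on an array for which this holds.

A uniform pool of size $m$ containing $j$ has the form $S\cup j$, and $S$ is good with probability at least $0.9-\rho\ge0.8$. In that case its value is within $g/5$ of $b_n+d$ for spurious $j$, and at least $b_n+d+4g/5$ for true $j$. Likewise, an unconditioned pool has value within $g/5$ of $b_n+d$ with probability at least $0.8$.

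For each $j$, score a pool $+1$ if it contains $j$ and has the stated behavior, $-1$ if it contains $j$ and does not, and $0$ otherwise. The mean of $2^{-\text{score}}$ is at most $1-\rho/5$. So the total score is nonpositive with probability at most $(1-\rho/5)^T\le k^{-3}$. The same bound applies to the list of all pools. If all $k+1$ total scores are positive, the medians lie in the stated ranges and $\hat{\mathbf j}=\mathbf j_*$. The Borel–Cantelli lemma completes the proof. ∎

## 5. Proofs of Lemmas 4.1 through 4.4

### 5.1. Proof of Lemma 4.1

Reveal the elements of $S$ one at a time. The completions following two different choices can be coupled to differ by at most one exchange. The martingale differences are thus bounded by $h$, and Azuma's inequality gives (4.1).

If $\|D\|\le1$, then (2.1) shows that (4.1) applies to $\operatorname{tr}(Z_SD)$ with $h=2$. Taking $D=Z_{S'}$ gives the bound for independent pools. Taking $D=\mathbb E\Pi_S$ gives the bound on $\|Z_S\|_F$, because then
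$$\|Z_S\|_F^2=m-\|D\|_F^2-2\operatorname{tr}(Z_SD).$$

To obtain a uniform disjoint pair, replace the elements of $S'$ that lie in $S$ by uniformly chosen elements outside $S\cup S'$. This changes the trace by at most $2|S\cap S'|$. By (4.1), $|S\cap S'|\le m^2/k+C\sqrt{m\log n}$ w.h.p. ∎

### 5.2. Proof of Lemma 4.2

(i) The matrix $W$ is Wishart with $n-k$ degrees of freedom. Its eigenvalue bounds hold outside an exponentially small event (Davidson and Szarek, 2001). For a fixed unit vector $v$, we have $1/(v'Gv)\sim\chi^2_{n-k-p+1}$, which gives the assertion about $\theta_j$.

Truncate the eigenvalues of $W$ below at $n/C$. Then $\operatorname{tr}G$ and $n\operatorname{tr}G^2$ become $C/n$-Lipschitz functions of $E$ in the Frobenius norm. Apply Gaussian concentration, and let $a_n$ be the median of the first function. The Marchenko–Pastur law gives the limit of the second as $c(1-\alpha)/(1-\alpha-c)^3$. This yields the stated relation with $t_n$.

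(ii) The projection of $E$ onto the column space of $X$ is independent of $W$. So, given $W$, we can write $\Xi(D)=\sum\mu_i(g_i^2-1)$ with independent standard normal $g_i$. Here $\sum\mu_i^2\le v\operatorname{tr}G^2$ and $\max|\mu_i|\le C/n$. Bernstein's inequality gives
$$P(\pm\Xi(D)\ge y)\le\exp\Big\{-\frac{y^2}{4v\operatorname{tr}G^2+Cy/n}\Big\}.$$
For $y=x\delta_n\to0$, the second term of the denominator is negligible.

(iii) For a clean pool, $\Pi_SX\Theta=0$. If $S$ contains a true $j$, then $\Pi_S\ge\Pi_{\{j\}}$, and hence
$$\Delta:=\operatorname{tr}(G\Theta'X'\Pi_SX\Theta)\ge x_j'Q_{\omega\setminus j}x_j\,\theta_j'G\theta_j\ge(1-o(1))\delta_n .$$
The quantity in (iii) is $\Delta+2\operatorname{tr}(G\Theta'X'\Pi_SE)$. Given $W$, the last term is centered normal with variance at most $C\Delta/n$. It is $o(\Delta)$ w.h.p., since $n\delta_n/\log n\to\infty$. ∎

### 5.3. Proof of Lemma 4.3

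We remove a normal factor from an Edgeworth expansion. The $r$th cumulant of $\xi$ is $2^{r-1}(r-1)!\sum_iw_i^r(1+r\mu_i^2)$. So the characteristic function $\psi$ of $(\xi-\mathbb E\xi)/\sigma$ satisfies
$$\log\psi(u)=-u^2/2+\sum_{r\ge3}c_r(iu)^r,\qquad|c_r|\le C^rp^{1-r/2},$$
for $|u|\le p^{1/12}$. On this range the sum is $O(p^{-1/4})$.

Truncate the sum, and then its exponential, at a sufficiently high fixed order. This gives a real polynomial $\mathcal P$ of bounded degree, with constant term 1 and other coefficients $O(p^{-1/2})$, such that
$$|\psi(u)-e^{-u^2/2}\mathcal P(iu)|\le Cp^{-K-2}\qquad(|u|\le p^{1/12}).$$
For all $u$ we have $|\psi(u)|\le\{1+u^2/(Cp)\}^{-p/4}$. The integrals of both functions over $|u|>p^{1/12}$ are therefore smaller than any power of $1/p$.

Let $\varphi_a$ be the $N(0,a)$ density. By Fourier inversion, the density $f$ of $(\xi-\mathbb E\xi)/\sigma$ satisfies
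$$\sup|f-f_1|=O(p^{-K-1}),\qquad f_1=\mathcal P(-d/dx)\varphi_1 .$$
Both functions integrate to one, and $\int_{|x|>\log p}|f_1|=O(p^{-K})$. Hence $\int|f-f_1|=2\int(f_1-f)_+=O(p^{-K})$.

Put $a=1-\tau^2/\sigma^2\in[\varepsilon,1)$. Then $f_1=\varphi_{1-a}*f_2$, where $f_2=\mathcal P(-d/dx)\varphi_a$. The ratio $f_2/\varphi_a$ is one plus a polynomial with coefficients $O(p^{-1/2})$. So for large $p$, $f_2$ is positive on $|x|\le\sqrt{2(K+1)a\log p}$, and the integral of $|f_2|$ outside this interval is $O(p^{-K})$. Restrict $f_2$ to the interval and normalize it. Taking the result as the density of $(\zeta-\mathbb E\xi)/\sigma$ proves the lemma. ∎

### 5.4. An auxiliary lemma

Let $e_1,\dots,e_p$ be the columns of $E$, and let $\mathbb E_{l-1}$ be expectation given $e_1,\dots,e_{l-1}$. For functions of the random pool, write $\langle f,g\rangle=\mathbb E_S(fg)$ and $\|f\|_S^2=\langle f,f\rangle$.

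**Lemma 5.1.** *Suppose (A2) and (A3) hold, and fix $\rho\in(0,1]$. Let $D_l(S)$, $l\le p$, be symmetric matrices determined by $S$ and $e_1,\dots,e_{l-1}$, with $\|D_l(S)\|\le C_0$ and $\|D_l(S)\|_F^2\le C_0\rho n$. Put*
$$q_l(S)=n^{-1}\{e_l'D_l(S)e_l-\operatorname{tr}D_l(S)\}.$$
*The following hold almost surely, with $C$ depending only on $C_0$ and $\nu$.*

*(a) $\max_l\|q_l\|_S\to0$.*

*(b) $\limsup\sum_l\|q_l\|_S^2\le C\rho$.*

*(c) If also $\mathbb E_S\mathbb E_{S'}\{\operatorname{tr}D_l(S)D_l(S')\}^2\le C_0n$, then $\limsup\|\sum_lq_l\|_S^2\le C\rho$.*

*Proof.* We first record a consequence of Freedman's (1975) inequality.

(F) Suppose martingale differences $\eta_l$ satisfy $\sum_l\mathbb E_{l-1}\eta_l^2\le Cn^{-a}$ for some $a>0$, and $\max_l|\eta_l|\to0$ almost surely. Then their partial sums tend to zero uniformly, almost surely.

Indeed, the variables $\min(\eta_l,h)$ are supermartingale differences. By Freedman's inequality, one of their partial sums exceeds $x$ with probability at most $\{Cen^{-a}/(xh)\}^{x/h}$. This is summable for $h=ax/2$. The same applies to $-\eta_l$.

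(a) Write $e_l=f_l+h_l$, where $f_l$ is obtained by truncating the entries at a constant $M$ and centering them. For bounded entries, a centered quadratic form with bounded spectral norm has sixth moment $O(n^3)$. So Jensen's inequality and the Borel–Cantelli lemma prove (a) for the centered forms in $f_l$.

Lemma 2 of Bai and Yin (1993) says that, in an i.i.d. array with finite variance, the first $n$ column averages of length $n$ converge uniformly almost surely. Thus $\|e_l\|^2/n\to1$ and $\|h_l\|^2/n\to\varepsilon_M^2$ uniformly in $l$, where $\varepsilon_M\to0$ as $M\to\infty$. Replacing $e_l$ by $f_l$, and adjusting the centering, changes $q_l(S)$ by at most $C\varepsilon_M+o(1)$, uniformly in $l$ and $S$. This proves (a).

(b) Call an entry *large* if its absolute value exceeds $n^{2/5}$. The probability that some column has four large entries is $O(n^{-7/5})$. So almost surely, for large $n$, every column has at most three.

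Write $q_l=q_l^\circ+q_l^*$, where $q_l^*$ collects the centered diagonal terms $e_{il}^2\mathbf 1\{|e_{il}|>n^{2/5}\}$. Each of these has mean at most $\nu n^{-4/5}$ before centering. The strong law then gives
$$\sum_l\|q_l^*\|_S^2\le\frac C{n^2}\sum_{i,l}e_{il}^4\mathbf 1\{|e_{il}|>n^{2/5}\}+Cn^{-3/5}\to0 .$$

For the remaining part, $\mathbb E_{l-1}\|q_l^\circ\|_S^2\le C\rho/n$. The off-diagonal part of $nq_l^\circ$ has conditional fourth moment $O(n^2)$, by two applications of Burkholder's inequality. Its diagonal part has conditional fourth moment $O(n^2+n\cdot n^{8/5})$, by Rosenthal's inequality. Hence
$$\sum_l\mathbb E_{l-1}\|q_l^\circ\|_S^4\le Cn^{-2/5}.$$
Also $\max_l\|q_l^\circ\|_S\to0$ by (a). Applying (F) to $\|q_l^\circ\|_S^2-\mathbb E_{l-1}\|q_l^\circ\|_S^2$ proves (b).

(c) Put $M_l=\sum_{i\le l}q_i$ and $w_l=M_{l-1}\mathbf 1\{\|M_{l-1}\|_S^2\le C\rho+1\}$, with $C$ from (b). Then $n\langle q_l,w_l\rangle$ is the centered quadratic form in $e_l$ with matrix $\mathbb E_S\{w_l(S)D_l(S)\}$. By the Cauchy–Schwarz inequality, the squared Frobenius norm of this matrix is
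$$\mathbb E_S\mathbb E_{S'}\{w_l(S)w_l(S')\operatorname{tr}D_l(S)D_l(S')\}=O(\sqrt n).$$
So $\sum_l\mathbb E_{l-1}\langle q_l,w_l\rangle^2=O(n^{-1/2})$. By (a) and (F), the partial sums of $\langle q_l,w_l\rangle$ tend to zero uniformly. Now
$$\|M_r\|_S^2=\sum_{l\le r}\|q_l\|_S^2+2\sum_{l\le r}\langle q_l,M_{l-1}\rangle .$$
For large $n$, induction on $r$ shows that the cutoff in $w_l$ is never reached. This proves (c). ∎

### 5.5. Proof of Lemma 4.4

We add the columns one at a time, as in Girko's method of perpendiculars. Let $\Gamma_l^S$ project onto the vectors in the range of $Q_{\omega\setminus S}$ that are orthogonal to $e_1,\dots,e_{l-1}$. Put
$$\Gamma_l=\Gamma_l^\emptyset,\qquad d_l=e_l'\Gamma_le_l,\qquad N_l=n-k-l+1 .$$
Since $\operatorname{tr}\Gamma_l\ge N_l$, Lemma 5.1(a) gives $n/C\le d_l\le\|e_l\|^2\le2n$ for all $l$, almost surely for large $n$. The columns of $Q_\omega E$ are then linearly independent. Consequently $\operatorname{tr}\Gamma_l=N_l$ and $\operatorname{tr}\Gamma_l^S=N_l+m$.

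*The determinant.* Gram–Schmidt gives $F_S=\sum_l\log(e_l'\Gamma_l^Se_l/d_l)$. Put
$$D_l(S)=\frac{n(\Gamma_l^S-\mathbb E_S\Gamma_l^S)}{N_l+m},\qquad\bar d_l=\mathbb E_S\,e_l'\Gamma_l^Se_l,\qquad y_l=\frac{\bar d_l-N_l-m}{n}.$$
The difference $\Gamma_l^S-\Gamma_l$ is a projection of rank at most $m$. An exchange in $S$ changes it by a difference of two projections of rank at most one. Thus $D_l$ satisfies the norm conditions of Lemma 5.1, and (4.1) supplies the condition in (c). Part (b), applied to $\mathbb E_S\Gamma_l^S$, also gives $\sum y_l^2\le C$ for large $n$.

With $b_n=\sum_l\log(\bar d_l/d_l)$, we have
$$F_S-b_n=\sum_l\log\Big\{1+q_l(S)\frac{N_l+m}{\bar d_l}\Big\}.$$
Each argument of the logarithm is at least $d_l/\|e_l\|^2\ge1/C$. So the $l$th term differs from $q_l$ by at most $C(q_l^2+|q_ly_l|)$. It follows that
$$\mathbb E_S|F_S-b_n|\le\Big\|\sum_lq_l\Big\|_S+C\sum_l\|q_l\|_S^2+C\Big(\sum_l\|q_l\|_S^2\sum_ly_l^2\Big)^{1/2}\le C\sqrt\rho+o(1).$$

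*The trace.* Let $E_l$ consist of the first $l$ columns, and let $H_S^{(l)}$ be the statistic computed from them. Put
$$L_l=I-E_{l-1}(E_{l-1}'Q_\omega E_{l-1})^{-1}E_{l-1}'Q_\omega .$$
Almost surely for large $n$, we have $\|E\|\le C\sqrt n$ (Yin, Bai and Krishnaiah, 1988) and $\lambda_{\min}(E'Q_\omega E)\ge n/C$ (Bai and Silverstein, 1999). Hence $\max_l\|L_l\|\le C_2$ for a constant $C_2$.

Replacing $e_l$ by $L_le_l$ leaves $H_S^{(l)}$ unchanged and makes $E_l'Q_\omega E_l$ block diagonal. Together with $Q_\omega\Pi_S=0$, this gives
$$H_S^{(l)}=H_S^{(l-1)}+\frac{e_l'L_l'\Pi_SL_le_l}{d_l},\qquad\operatorname{tr}(L_l'\Pi_SL_l)=m+H_S^{(l-1)} .$$
Let $u_l=\prod_{i\le l}(1+1/d_i)$, so that $1\le u_l\le C$. Solving the recursion yields
$$\frac{m+H_S}{u_p}=m+\sum_l\frac{e_l'L_l'\Pi_SL_le_l-\operatorname{tr}(L_l'\Pi_SL_l)}{(d_l+1)u_{l-1}} .$$
Take
$$D_l(S)=\frac{nL_l'(\Pi_S-\mathbb E_S\Pi_S)L_l}{(N_l+1)u_{l-1}},$$
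and set it to zero if $L_l$ is undefined or $\|L_l\|>C_2$. By (2.1) and (4.1), all conditions of Lemma 5.1 hold. For large $n$,
$$H_S-\mathbb E_SH_S=u_p\sum_lq_l(S)\frac{N_l+1}{d_l+1}.$$
The last ratio is $1+O(|d_l-N_l|/n)$, and $\sum_l(d_l-N_l)^2/n^2\le C$ by Lemma 5.1(b). Parts (b) and (c), with the Cauchy–Schwarz inequality, now give $\mathbb E_S|H_S-\mathbb E_SH_S|\le C\sqrt\rho+o(1)$. ∎

## 6. Conclusion and discussion

For one-round $C_p$ rules under normal errors, the required number of statistics rises from order $\log k$ at fixed signals to essentially $k$ at the boundary of the KOO method. Under (A4′), strong consistency costs a factor $3+2\sqrt2$ over weak consistency. For sequential rules with $\kappa_n^2\log k$ bounded, the factor is nearly $\log k$.

These results count criterion values. They do not bound running time, since all KOO statistics can be computed together from the raw data.

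Three questions remain open.

- The lower bounds use the additivity of $H_S$ for orthogonal designs. The statistic $F_S$ is not additive, and we have not proved corresponding lower bounds for the AIC or BIC.
- The sharp constants assume normal errors and a true model of bounded size.
- When $\log n\lesssim n\kappa_n^2\lesssim\log^3n$, the lower bounds hold, but we have matched them only at the boundaries in Corollary 3.3.
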